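# Feature Learning With and Without Spectral Outliers in Linear-width Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a linear-width network that learns a feature must show this in its spectrum. We study gradient flow on both layers of a two-layer network in the NTK parameterization, with standard Gaussian initialization, a fitted intercept, and width proportional to the input dimension $d$. The inputs are Gaussian. The smooth activation and the single-index teacher are bounded and even, with nonzero second Hermite coefficients. The sample size $n$ is at least $d^{5/3+\varepsilon}$, and $d^2/n$ exceeds every power of $\log d$. In this range kernel methods do no better than a constant predictor. We prove that the network does better, at a sharp time of order $n\log(d^2/n)$, through the growth of a single neuron. For a cosine network with noiseless labels from a cosine neuron, and more generally under a one-neuron convergence condition, the flow converges to the teacher exactly. In that case we determine the final spectra. The centered conjugate kernel asymptotically keeps its initial eigenvalues. The weight matrix undergoes a BBP transition at $n=d^2e^{-\alpha_c\sqrt{\log d}}$, with $\alpha_c$ explicit. With fewer samples it has an outlier aligned with the teacher. With more samples it has no outlier and no aligned eigenvector, although the learned function is the same.

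## 1 Introduction

Very wide networks in the neural tangent kernel (NTK) parameterization train like kernel machines [1, 2, 3]. Networks of realistic width can do better, and the spectra of their weight and kernel matrices are widely used to diagnose when they do [4]. Wang, Engel, Sarwate, Dumitriu and Chiang [5] examined this diagnostic when width, dimension and sample size are proportional. They proved that gradient descent on the first layer preserves the bulk spectra if the width ratio is large enough. In their experiments, small learning rates gave invariant spectra and kernel-level performance. Large learning rates and adaptive methods gave outliers or heavy tails, together with better test error. They read invariance as an obstacle to feature learning, and outliers as the place where learned features reside.

Most rigorous evidence for this reading comes from one or two large gradient steps [6, 7, 8]. We follow training all the way to convergence, in order to answer the following question:

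> *If a linear-width network outperforms every kernel, must its spectrum reveal this?*

We keep the parameterization, initialization and width of [5], use an infinitesimal learning rate, and take $n$ between $d^{5/3}$ and $d^2$. The network still has many more parameters than samples. For even activations and even single-index teachers (Assumptions 4.1–4.3), our results are as follows.

- **The network leaves the kernel regime without large or adaptive steps.** Its test error is no better than that of a constant until an explicit time of order $n\log(d^2/n)$. It then drops below the error of every kernel method. Only one neuron is responsible (Theorem 5.1).
- **It recovers a matched teacher exactly.** For noiseless labels from a neuron with the student's activation, the flow converges to zero test error (Theorem 5.4). This needs a condition on the one-neuron flow, which we verify for the cosine.
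- **The outlier disappears as data are added.** In the same matched setting, the weight spectrum has a sharp transition in $n$ (Theorem 5.5). Above the transition, every eigenvalue of the normalized weight Gram matrix and of the normalized, centered conjugate kernel ends within $o(1)$ of where it started. No weight eigenvector correlates with the teacher.

So the answer to the question is no, even when the feature is learned perfectly.

## 2 Additional Related Work

**Spikes in Trained Weights.** Ba et al. [6] proved that one large step creates an aligned spike and can beat kernels. Dandi et al. [7] and Moniri and Hassani [8] treat a few steps. Lauditi, Pehlevan and Bordelon [9] and Park et al. [10] study the emergence of outliers along training. Our transition is of the type found by Baik, Ben Arous and Péché (BBP) [11], and we locate it by the usual resolvent method [12]. Here it occurs at convergence, and more data weakens the spike.

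**Beyond the Kernel Regime.** The closest separation from kernels is that of Mahankali et al. [13]. They analyze projected gradient flow in mean-field scaling, with a frozen second layer, $n=d^{3.1}$ and width at least $d^{4.05}$. Kovačević et al. [14] learn a truncated quadratic teacher with one neuron and $n\asymp d$. Montanari and Wang [15] find a Hessian transition for a bounded number of neurons. Our sample size is larger than in [14, 15]. What we add is an analysis of both layers, from NTK initialization and at linear width, that is exact enough to give the final spectrum.

**Winning Neurons and Proof Techniques.** The selection of a few neurons by their initial values appears in Li, Ma and Zhang [16], and at vanishing initialization in Kumar [17]. In our model the selection is made mainly by sampling noise. We use leave-one-out trajectories, as Chen et al. [18] do for phase retrieval, but we leave out neurons. Proposition 4.4 is a standard dimension argument [19].

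## 3 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $|\cdot|_F$ for the operator and Frobenius norms. Limits are taken as $d\to\infty$, in probability. "With high probability" means with probability tending to one. In scalar expectations, $z\sim\mathcal N(0,1)$.

**NTK Parameterization.** The network is
$$f(x)=b+\frac1{\sqrt h}\sum_{k=1}^h v_k\,\sigma\!\left(W_k\cdot x/\sqrt d\right),$$
where $W_k$ is the $k$th row of $W\in\mathbb R^{h\times d}$. The entries of $W$ and $v$ start i.i.d. $\mathcal N(0,1)$. We put $u_k=v_k/\sqrt h$ and $w_k=W_k/\sqrt d$.

**Training Process.** The loss is $L(v,W)=\min_b\frac1{2n}\sum_j(y_j-f(x_j))^2$, and the intercept $b$ always takes its minimizing value. Both layers follow the same gradient flow, $\frac{d}{dt}(v,W)=-\nabla L$.

**Weight and Kernel Matrices.** Let $S_t=W_t^\top W_t/d$. Let $K^{\rm CK}_t$ be the $n\times n$ conjugate kernel, with entries $h^{-1}\sum_k\sigma(w_k\cdot x_j)\sigma(w_k\cdot x_{j'})$. Its centered and normalized version is $\bar K_t=\frac hn\Pi K_t^{\rm CK}\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Eigenvalues are listed in decreasing order.

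## 4 Case Study: Linear Width with Subquadratic Data

**Assumption 4.1 (Width and sample size).** We have $h/d\to\gamma\in(0,\infty)$. For a fixed $\varepsilon>0$,
$$n\ge d^{5/3+\varepsilon},\qquad \log(d^2/n)/\log\log d\to\infty .$$

**Assumption 4.2 (Activation).** The function $\sigma$ is even and smooth. It and each of its derivatives are bounded, and $\mu:=\mathbb E\sigma''(z)\ne0$.

**Assumption 4.3 (Data and teacher).** The inputs are i.i.d. $\mathcal N(0,I_d)$. The labels are $y=f^*(x)+\xi$, where $f^*(x)=\sigma^*(\beta\cdot x)$ and $|\beta|=1$. The noise $\xi$ is independent, centered and bounded, with a fixed law. The link $\sigma^*$ is bounded and even, and
$$c:=\tfrac12\mu\,\mathbb E[\sigma^*(z)(z^2-1)]\ne0 .$$

The test error is $\mathcal R(t)=\mathbb E_x(f_t(x)-f^*(x))^2$. The best constant has error $\mathcal R_0=\operatorname{Var}\sigma^*(z)$. Our benchmark covers lazy training and ridge regression with any kernel.

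**Proposition 4.4 (Kernel benchmark).** *Let $\beta$ be uniform on the sphere. Let $V$ be spanned by the constants and at most $n+1$ functions chosen independently of $\beta$. Under Assumption 4.3,*
$$\mathbb E\inf_{g\in V}\|g-f^*\|_{L^2}^2\ge\mathcal R_0-C\sqrt n/d .$$

*Proof.* Work modulo constants and let $A=\mathbb E_\beta[f^*\otimes f^*]$. The expected squared norm of the projection of $f^*$ on $V$ is at most $\sqrt{n+1}\,\|A\|_{\rm HS}$. Since $\sigma^*$ is even, $\|A\|_{\rm HS}^2\le C\,\mathbb E(\beta\cdot\beta')^4\le C/d^2$ for an independent copy $\beta'$. ∎

## 5 Different Spectral Behaviors of the Same Predictor

All proofs are in Appendix A.

### 5.1 Escape from the Kernel Regime

Set
$$\nu=\operatorname{Var}\sigma(z),\qquad \kappa=\operatorname{Var}(y)\,\mathbb E\sigma'(z)^2,\qquad t_*=\frac{\nu}{2\kappa}\,n\log\frac{d^2}n .$$

**Theorem 5.1 (Sharp escape time).** *Under Assumptions 4.1–4.3 there is $c_0>0$ such that the following hold with high probability.*

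1. *For each fixed $\rho>0$, we have $\mathcal R(t)\ge\mathcal R_0-o(1)$ for all $t\le(1-\rho)t_*$.*
2. *At some time $t_c=(1+o(1))t_*$, we have $\mathcal R(t_c)\le\mathcal R_0-c_0$.*
3. *There is an index $i$ such that, at time $t_c$, both $\sum_{k\ne i}u_k^2$ and $\max_{k\ne i}|w_k-w_k(0)|$ are $o(1)$.*

Informally, the mechanism is as follows. The second layer first forgets its initialization, so that $u_k$ becomes proportional to the empirical correlation of neuron $k$ with the labels. That correlation is mostly sampling noise. Each neuron then overfits the noise, which makes $u_k$ grow exponentially on the time scale $n$. The overlap $\beta\cdot w_k$ grows at a rate proportional to $u_k$, and so doubly exponentially. One neuron reaches the teacher just before the others.

### 5.2 Exact Recovery

Let $\mathcal R_1(u,w)=\operatorname{Var}\big(f^*(x)-u\sigma(w\cdot x)\big)$, and consider the one-neuron flow
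$$\gamma\dot u=-\tfrac12\partial_u\mathcal R_1,\qquad \dot w=-\tfrac12\nabla_w\mathcal R_1. \tag{1}$$
The vector $w$ stays in a plane containing $\beta$, so (1) is a three-dimensional system that does not depend on $d$.

**Assumption 5.2 (Matched teacher).** We have $\sigma^*=\sigma$ and $\xi=0$. Every solution of (1) that starts with $\mathcal R_1<\mathcal R_0$ converges to $(1,\pm\beta)$.

**Lemma 5.3.** *For $\sigma=\sigma^*=\cos$ and $\xi=0$, Assumptions 4.2, 4.3 and 5.2 hold for every $\gamma$.*

**Theorem 5.4 (Global convergence to the teacher).** *Under Assumptions 4.1–4.3 and 5.2, with high probability the parameters converge as $t\to\infty$. In the limit, $(u_i,w_i)=(1,\pm\beta)$ for one index $i$, and $u_k=0$ for all $k\ne i$. In particular $f_\infty=f^*$.*

### 5.3 Transition of the Spike as a Function of Sample Size

The upper edge of the initial weight spectrum is $\lambda_+=(1+\sqrt\gamma)^2$. Suppose that
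$$\frac{\log(d^2/n)}{\sqrt{\log d}}\to\alpha\in[0,\infty],\qquad\text{and let}\qquad \alpha_c=2\sqrt{\log\frac{2+\sqrt\gamma}{1+\sqrt\gamma}} .$$
Smaller $\alpha$ means more data.

**Theorem 5.5 (Spectra at convergence).** *Under the assumptions of Theorem 5.4, $\max_k|\lambda_k(\bar K_\infty)-\lambda_k(\bar K_0)|\to0$. The matrices $S_\infty$ and $S_0$ have the same limiting spectral distribution, and $\lambda_2(S_\infty)\to\lambda_+$. Moreover:*

1. *If $\alpha\le\alpha_c$, then $\max_k|\lambda_k(S_\infty)-\lambda_k(S_0)|\to0$. The largest overlap of $\beta$ with a unit eigenvector of $S_\infty$ tends to zero.*
2. *If $\alpha_c<\alpha<\infty$, let $q\in(0,1)$ solve $(1-q)^2=\gamma(e^{\alpha^2/4}-1)q$. Then*
$$\lambda_1(S_\infty)\to\frac1q+\frac\gamma{1-q}>\lambda_+,$$
*and the squared overlap of the top eigenvector with $\beta$ has a positive limit.*
3. *If $\alpha=\infty$, that overlap tends to one, and*
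$$\log\lambda_1(S_\infty)=(1+o(1))\frac{\log^2(d^2/n)}{4\log d}.$$
*For $n=d^a$ with $5/3<a<2$, this gives $\lambda_1(S_\infty)=d^{(2-a)^2/4+o(1)}$.*

The proof shows where the outlier comes from. While the neurons compete, their overlaps with $\beta$ are multiplied by approximately log-normal factors. The competition ends when one neuron wins, and the other overlaps freeze. The winning row is too small to create an outlier by itself. The outlier is created by the losing neurons, whose output weights are exactly zero in the limit.

## 6 Discussions and Future Directions

In this model one training rule produces the same perfect predictor with a diverging outlier, a bounded outlier, or no outlier. The size of the outlier reflects how much sampling noise was amplified before learning began. Neither the weight spectrum nor the spectrum of the centered conjugate kernel can therefore certify that a network has stayed in the kernel regime. The second layer does reveal the change, as does the first-layer part of the NTK, whose final rank is at most $d$.

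**Limitations.** We take $n\gg d$, so our results do not conflict with the theorems of [5]. We treat gradient flow with a fitted intercept, and evenness of $\sigma$ is essential to the proof. For unmatched or noisy teachers we prove Theorem 5.1 and make no claim about later times. We do not claim that the exponent $5/3$ is sharp. The informal mechanism above suggests $3/2$, which we have not proved.

## References

1. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.
2. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.
3. S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. IEEE J. Sel. Areas Inf. Theory, 2020.
4. C. Martin, M. Mahoney. Implicit self-regularization in deep neural networks. JMLR, 2021.
5. Z. Wang, A. Engel, A. Sarwate, I. Dumitriu, T. Chiang. Spectral evolution and invariance in linear-width neural networks. arXiv:2211.06506.
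6. J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning. NeurIPS 2022.
7. Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270.
8. B. Moniri, H. Hassani. Feature learning in linear-width two-layer networks: two vs. one step of gradient descent. arXiv:2605.17767.
9. C. Lauditi, C. Pehlevan, B. Bordelon. Spectral dynamics in deep networks. arXiv:2605.07870.
10. C. Park, D. Bocchi, F. D'Amico, B. Lucini, G. Aarts. Spectral phase transitions and trainability in neural network learning dynamics. arXiv:2606.28486.
11. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.
12. F. Benaych-Georges, R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math., 2011.
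13. A. Mahankali, J. HaoChen, K. Dong, M. Glasgow, T. Ma. Beyond NTK with vanilla gradient descent. arXiv:2306.16361.
14. F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
15. A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.
16. Y. Li, T. Ma, H. Zhang. Learning over-parametrized two-layer ReLU neural networks beyond NTK. arXiv:2007.04596.
17. A. Kumar. Awakening of the Buddha: subspace learning during population-loss plateaus. arXiv:2609.39408.
18. Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Math. Program., 2019.
19. P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT 2020.
20. V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist., 2013.
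21. Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

## Appendix A. Proofs of Results in Section 5

### A.1 Rescaled Dynamics

From now on $W$ denotes the matrix with rows $w_k$, and $\gamma=h/d$ until limits are taken. A superscript $0$ marks initial values. Put $m_k=\beta\cdot w_k$, $P=I-\beta\beta^\top$ and $E_j=\operatorname{span}(\beta,w_j^0)$. Replacing $(y,u)$ by $(-y,-u)$ if necessary, assume $c>0$.

Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$ be the population and empirical *covariances*, with seminorms $\|\cdot\|$ and $\|\cdot\|_n$. Let $\hat{\mathbb E}$ be the sample mean. With $\sigma_w(x)=\sigma(w\cdot x)$, define
$$J(w)=\langle y,\sigma_w\rangle,\qquad K(w,w')=\langle\sigma_w,\sigma_{w'}\rangle,$$
and let $\hat J,\hat K$ be their empirical versions. For $f=\sum_{k\in I}u_k\sigma_{w_k}$, put $X(w)=\langle f,\sigma_w\rangle_n$ and $\Phi=\hat J-X$. In the time $\tau=t/d$, the flow is
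$$\gamma u_k'=\Phi(w_k),\qquad w_k'=u_k\nabla\Phi(w_k).\tag{2}$$
*Network $I$* is the solution of (2) that uses only the neurons in $I\subset[h]$, started from their initial values.

We use the scales
$$\ell=\log d,\quad \eta=\sqrt{d/n},\quad p=\sqrt n/d,\quad \omega=\sqrt d\,\eta^2,\quad \delta=p^{1/5}+d^{-\varepsilon},\quad \lambda=\kappa\eta^2/\nu .$$
They satisfy
$$\eta=\omega p,\qquad d^{-1/2}=\eta p,\qquad n^{-1/2}=\eta^2p,\qquad \omega/p\le d^{-3\varepsilon/2}.$$
We write $A\lesssim B$ for $|A|\le CB$. We write $A\prec B$, or $A=O_\prec(B)$, for $|A|\le\ell^CB$. Assumption 4.1 gives $\delta\ell^C\to0$ for every $C$.

Fix a large constant $R$. By Gaussian integration by parts, $J$ is a smooth function of $(|w|^2,m)$, where $m=\beta\cdot w$. It is even in $m$ and vanishes at $m=0$. Likewise $K$ is a smooth function of $(|w|^2,|w'|^2,w\cdot w')$, with the same two properties in its last argument. So for $r=|w|\le R$ and $|w'|\le R$,
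$$\begin{aligned}
&J=cm^2\big(1+O(|r-1|+m^2)\big),\qquad \nabla^2J=2c\beta\beta^\top+O(|r-1|+|m|),\\
&\nabla J=2cm\big(1+O(|r-1|+m^2)\big)\beta+O(m^2)\,w,\qquad K(w,w)=\nu+O(|r-1|),\\
&K(w,w')=O((w\cdot w')^2),\qquad \nabla_wK(w,w')=O(|w\cdot w'|)\,w'+O((w\cdot w')^2)\,w .
\end{aligned}\tag{3}$$

### A.2 Estimates near Initialization

Define
$$Z_k=\hat J(Pw_k^0),\quad \zeta_k=\nabla(\hat J-J)(w_k^0),\quad \varsigma^2=\nu\operatorname{Var}y,\quad G_k=\sqrt nZ_k/\varsigma,\quad N=\nu I+\tfrac{\mu^2}{2d}\mathbf 1\mathbf 1^\top .$$
The vector $m^0$ is independent of $(G,W^0P)$.

**Lemma A.1.** *The following hold with high probability.*

(a) *$\|W^0\|\lesssim1$ and $d^{-3}\le|m_k^0|\lesssim\sqrt{\ell/d}$. The quantities $u_k^0$, $|w_k^0|-1$ and $w_k^0\cdot w_l^0$ for $k\ne l$ are $\prec d^{-1/2}$. Also $h^{-1}\sum_k u_k^0\prec1/d$.*

(b) *Let $\mathcal F$ consist of $y$, $e\cdot x$, $\sigma_w$, $e\cdot\nabla\sigma_w$, $\sum_ka_k\sigma(w_k^0\cdot x)$ and $\sum_ka_k\sigma'(w_k^0\cdot x)$, for $|w|\le R$ and $|e|,|a|\le1$. For all $\phi,\psi\in\mathcal F$,*
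$$|\hat{\mathbb E}\phi-\mathbb E\phi|\le\ell\eta,\qquad|\langle\phi,\psi\rangle_n-\langle\phi,\psi\rangle|\le\ell\eta .$$
*The second bound also holds for $\phi=y$ with $\psi=e^\top\nabla^2\sigma_we$ or $\psi=\sum_ka_ke\cdot\nabla\sigma_{w_k^0}$.*

(c) *For all $\phi\in\mathbb R^n$ and $|e|\le1$, we have $\hat{\mathbb E}[|\phi|(e\cdot x)^2]\prec\hat{\mathbb E}|\phi|+\eta^2|\phi|_\infty$.*

(d) *$\|(K(w_k^0,w_l^0))_{k,l}-N\|\prec d^{-1/4}$.*

(e) *$|\zeta_k|^2=\kappa\eta^2(1+O_\prec(d^{-1/2}))$ and $\beta\cdot\zeta_k\prec n^{-1/2}$. Both $(\hat J-J)(w_k^0)-Z_k$ and $h^{-1}\sum_kZ_k$ are $\prec(nd)^{-1/2}$.*

(f) *$\max_kG_k=(1+o(1))\sqrt{2\ell}$ and $\max_k|G_k|\lesssim\sqrt\ell$. At most $d^{0.4}$ indices have $G_k>0.8\sqrt{2\ell}$.*

*In addition, for any deterministic sequence with $|\theta|\le\sqrt\ell/4$,*
$$h^{-1}\sum_ke^{2\theta G_k}=(1+o(1))e^{2\theta^2},\qquad \sum_k(m_k^0)^2e^{2\theta G_k}=(\gamma+o(1))e^{2\theta^2}.\tag{4}$$

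*Proof.* Part (a) is standard Gaussian concentration.

(b) Condition on $W^0$. The two sums in $\mathcal F$ are $O(1)$-Lipschitz in $x$, and the second has mean zero because $\sigma'$ is odd. Hence all members of $\mathcal F$ are $O(1)$-sub-Gaussian after centering, and all the products in question are $O(1)$-subexponential. For each choice of parameters, Bernstein's inequality gives failure probability $e^{-c_1d\ell^2}$. Take a union bound over a net of mesh $d^{-C}$, which has $e^{O(d\ell)}$ points.

(c) Let $Q=((e\cdot x)^2-\ell^2)_+$. Then $\mathbb Ee^{Q/4}\le1+1/n$. Chernoff's bound and the same net give $\hat{\mathbb E}Q\lesssim d\ell/n$ uniformly in $e$. Now use $(e\cdot x)^2\le\ell^2+Q$.

(d) Let $\hat w_k=w_k^0/|w_k^0|$. The off-diagonal entries equal $\frac12\mu^2(\hat w_k\cdot\hat w_l)^2+O_\prec(d^{-3/2})$. Let $M$ have zero diagonal and off-diagonal entries $(\hat w_k\cdot\hat w_l)^2-1/d$. This kernel on the sphere has $O(d^2)$ nonzero eigenvalues, each $O(d^{-2})$. In $\mathbb E\operatorname{tr}M^4$, cycles on four distinct indices therefore contribute $O(h^4d^{-6})$. The other cycles contribute $O(h^3d^{-4})$. Apply Markov's inequality.

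(e) Condition on $W^0$, the noise, and the projections of the inputs on $E_k$. The component of $\zeta_k$ orthogonal to $E_k$ is then an isotropic Gaussian. Its variance per coordinate is
$$n^{-1}\hat{\mathbb E}\big[(y-\hat{\mathbb E}y)^2\sigma'(w_k^0\cdot x)^2\big]=\big(\kappa+O_\prec(d^{-1/2})\big)/n .$$
The components in $E_k$ are $\prec n^{-1/2}$ by Bernstein's inequality. The same inequality gives the last two claims, since $J(Pw)=0$ and the functions $\sigma_{w_k^0}-\sigma_{Pw_k^0}$ and $h^{-1}\sum_k\sigma_{Pw_k^0}$ have centered sub-Gaussian norm $\prec d^{-1/2}$.

(f) Given $W^0$, we have $G_k=G_k'+O_\prec(n^{-1/2})$, where $G'$ is a normalized sum of $n$ i.i.d. centered vectors with bounded entries. Since $y$ is independent of $Px$, the covariance of $G'$ is entrywise $I+O_\prec(d^{-1/2})$. Thus, for $k\ne l$ and $|a|,|a'|\le\ell$,
$$\log\mathbb Ee^{aG_k'+a'G_l'}=(a^2+a'^2)/2+o(1).$$
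Markov's inequality gives the upper bounds and the count. Chebyshev's inequality gives (4), because $e^{4\theta^2}/h\to0$.

For the lower bound on the maximum we use [20, Corollary 2.1]. For such sums, with variances bounded below and $h\le n$, it states that the law of the maximum is within $o(1)$ in Kolmogorov distance of that for a Gaussian vector with the same covariance. The Gaussian maximum is $(1+o(1))\sqrt{2\ell}$ by the Sudakov–Fernique inequality and concentration. ∎

Call the rows $(w_k)_{k\in I}$ *regular* if $|w_k-w_k^0|\prec\eta$ for all $k\in I$. The next lemma is deterministic on the event of Lemma A.1.

**Lemma A.2.** *Let the rows be regular, let $u\in\mathbb R^I$ be arbitrary, and let $|w|\le R$.*

(a) *$\|(\hat K(w_k,w_l))_{k,l\in I}-N_I\|\prec\delta$, where $N_I$ is the corresponding submatrix. Also $\|f\|+\|f\|_n\lesssim|u|$.*

(b) *$|\nabla X(w)|\prec|u|_\infty/p^2$, $\ |\nabla X(w)|\lesssim|u|$, and $\|\nabla^2X(w)\|\prec|u|$.*

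(c) *The matrix with rows $\nabla X(w_k)$ has Frobenius norm $\prec|u|/p^2$ and operator norm $\prec|u|/p$.*

(d) *If $j\notin I$ and $\operatorname{dist}(w,E_j)\prec\varrho$ with $\varrho\in\{\eta,\omega\}$, then*
$$X(w)\prec\omega|u|,\qquad |\nabla X(w)|\prec\varrho|u|/p,\qquad|\nabla_1\hat K(w_k,w)|\prec\varrho .$$
*Let $\pi$ be $\mathcal N(0,I/d)$ conditioned on $|w|\le2$. The first and third bounds also hold, with $\varrho=\eta$, after averaging over $w\sim\pi$.*

*Proof.* Regularity gives $\|W\|+|W-W^0|_F\prec1/p$. For vectors $\xi_k$, apply the Gaussian Poincaré inequality twice, using that $\sigma'$ is odd:
$$\Big\|\sum_k\xi_k\cdot\nabla\sigma_{w_k}\Big\|^2\le\mathbb E\Big|\sum_k\sigma'(w_k\cdot x)\xi_k+\sum_k\sigma''(w_k\cdot x)(\xi_k\cdot x)w_k\Big|^2\lesssim\|W\|^2|\xi|_F^2 .$$
Integrate along the segment from $W^0$ to $W$. This gives $\|f-\sum_ku_k\sigma_{w_k^0}\|\prec\omega|u|$. It also writes $f$ as a mixture of members of $\mathcal F$, with total weight $|u|+\sum_k|u_k||w_k-w_k^0|\prec|u|/p$. Hence
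$$|\langle f,\psi\rangle_n-\langle f,\psi\rangle|\prec\omega|u|\quad(\psi\in\mathcal F),\qquad \big|\|f\|_n^2-\|f\|^2\big|\prec(\omega/p)|u|^2.\tag{5}$$
Together with Lemma A.1(d), this proves (a).

(b) By (3), the population part of $\nabla X$ is $\lesssim|u|_\infty\|W\|^2$. By (5), the rest is $\prec\omega\sqrt h|u|_\infty\lesssim|u|_\infty/p^2$. The second bound is Cauchy–Schwarz. The third is Lemma A.1(c) for $\phi=f-\hat{\mathbb E}f$, since $|\phi|_\infty\lesssim\sqrt h|u|$.

(c) Test $f$ against $\sum_k\xi_k\cdot\nabla\sigma_{w_k}$. The population part is $\prec|u||\xi|_F/p$, and (5) bounds the rest by $O_\prec(\omega\sqrt h\,|u||\xi|_F)$. This gives the Frobenius bound. For the operator norm, take $\phi=\sum_ka_k\sigma'(w_k\cdot x)$ with $|a|=1$. Comparison with $W^0$ gives $\hat{\mathbb E}\phi^2\prec p^{-2}$, and $\eta^2|\phi|_\infty^2\lesssim p^{-2}$. So $\hat{\mathbb E}[\phi^2(e\cdot x)^2]\prec p^{-2}$, and Cauchy–Schwarz applies.

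(d) We have $w_k^0\cdot w\prec\varrho$ and $w_k\cdot w\prec\varrho$. Therefore
$$\Big(\sum_k(w_k\cdot w)^4\Big)^{1/2}\prec\varrho|W^0w|+\sqrt h\,\eta^2\prec\omega .$$
Now use (3), (5) and Lemma A.1(b). For the averages, use $\mathbb E_\pi(w_k\cdot w)^2\lesssim1/d$. ∎

### A.3 The Competition between Decoupled Neurons

Define $s_k$ by
$$\nu s_k'=F_k(s_k),\qquad s_k(0)=0,\qquad F_k(s)=Z_k+\kappa\eta^2s+c(m_k^0)^2e^{4cs}.$$
Each $s_k$ is monotone. It blows up at $T_k=\nu\int_0^\infty ds/F_k(s)$ if $F_k(0)>0$. Otherwise set $T_k=\infty$. The decoupled neurons are
$$\tilde u_k=s_k',\qquad\tilde m_k=m_k^0e^{2cs_k},\qquad\tilde w_k=w_k^0+s_k\zeta_k+(\tilde m_k-m_k^0)\beta .$$
Variation of constants gives
$$2cs_k=\theta(\tau)G_k+2cr_k,\qquad\theta(\tau)=\frac{2c\varsigma}\kappa p(e^{\lambda\tau}-1),\qquad r_k=\frac c\nu\int_0^\tau e^{\lambda(\tau-\tau')}\tilde m_k^2\,d\tau'.\tag{6}$$

Put $\Theta=\theta\max_kG_k$ and $T=\min_kT_k=T_i$. Define
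$$\tau_a=T-\eta^{-2}\ell^{-10},\qquad\tau_b=T+\eta^{-2}\ell^{-5},\qquad U_1=n^{-1/2}e^{\lambda\tau},\qquad U=d^{-1/2}e^{-\nu\tau/2\gamma}+U_1 .$$
Call an index $k$ *admissible* at time $\tau$ if $\tau\le\tau_a$, or if $k\ne i$ and $\tau\le\tau_b$. Maxima and averages of time-dependent quantities are taken over admissible indices.

**Lemma A.3.** *With high probability:*

(a) *$T_k\ge T+\eta^{-2}\ell^{-4}$ for all $k\ne i$.*

(b) *On $[\tau_a,\tau_b]$, both $\Theta$ and $\lambda\tau$ equal $\log(1/p)+O(\log\ell)$. Hence $U_1\prec\eta^2$ on $[0,\tau_b]$, and $\int_0^{\tau_b}U\prec1$.*

(c) *For admissible $k$, we have $r_k\lesssim\log\ell$ and $|\tilde u_k|+d^{-1}e^{4cs_k^+}\prec U_1$. Moreover,*
$$\int_0^{\tau_b}\max_k\tilde m_k^2\lesssim\log\ell,\qquad 2c\int_{\tau'}^\tau\max_k\tilde u_k^+\le\Theta(\tau)-\Theta(\tau')+o(\ell).$$

(d) *All but $d^{0.4}$ indices have $r_k\prec\delta$. The averages of $\tilde m_k^2$ and of $\tilde u_k$ are $\prec\delta U_1$.*

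(e) *$|\tilde m_i(\tau_a)|\asymp\eta\ell^5$ and $0\le s_i(\tau_a)\lesssim\ell$.*

*Proof.* (a) Given $Z$, the $T_k$ are independent nonincreasing functions of $|m_k^0|$. Suppose $T_k<\infty$ and $m_k^0$ is in the range of Lemma A.1(a). Then
$$-\frac{\partial T_k}{\partial\log|m_k^0|}=2\nu\int_0^\infty\frac{c(m_k^0)^2e^{4cs}}{F_k(s)^2}\,ds\gtrsim\frac1{\eta^2\ell}.$$
To see this, integrate over a unit interval on which $(m_k^0)^2e^{4cs}\asymp\eta^2\ell$. There $s\lesssim\ell$, so $F_k\lesssim\eta^2\ell$.

Let $T_{-k}=\min_{l\ne k}T_l$. Given $T_{-k}<\infty$, the event $0\le T_{-k}-T_k\le\eta^{-2}\ell^{-4}$ confines $\log|m_k^0|$ to an interval of length $O(\ell^{-3})$. On the range in question, the density of $\log|m_k^0|$ is at most $C\ell$ times its upper tail. So this event, restricted to that range, has probability at most $C\ell^{-2}\,\mathbb P(T_k\le T_{-k}<\infty)$. The sum over $k$ is $O(\ell^{-2})$.

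(b) By independence, the maximizer of $G_k$ has $|m_k^0|\ge d^{-1/2}/\ell$ with high probability. By the time $\Theta=\log(1/p)+2\log\ell$, it has either blown up or reached $|\tilde m_k|\ge\eta\ell$. For any neuron with $|\tilde m_k|\ge\eta$ we have $\kappa\eta^2s_k\ge|Z_k|$, so its remaining lifetime is at most $C/\tilde m_k^2$. That is,
$$\tilde m_k^2\le\max\{\eta^2,\ C/(T_k-\tau)\}.\tag{7}$$
It follows that $\Theta(\tau_b)\le\log(1/p)+3\log\ell$.

Call a time in $[0,\tau_b]$ *early* if $\Theta\le1$, and *late* otherwise. Between late times, $e^{\lambda(\tau-\tau')}\le\Theta(\tau)/\Theta(\tau')\lesssim\ell$. So the late interval has length $O(\eta^{-2}\log\ell)$, and $\eta^2\prec U_1$ on it.

Let $M_k=|m_k^0|e^{\theta G_k^+}$. While $r_k\le1$ we have $|\tilde m_k|\lesssim M_k$. Splitting the integral in (6) into early and late times gives
$$r_k\le O_\prec(p^2e^{\lambda\tau})+C\ell\eta^{-2}M_k^2\,\mathbf 1_{\rm late}.\tag{8}$$
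By continuity, (8) holds with $r_k=o(1)$ as long as $M_k\le\eta/\ell$. This is true of all neurons until the time $\tau_1$ at which $\Theta=\log(1/p)-2\log\ell$. Thus $T\ge\tau_1$, which proves (b).

(c) At early times $\tilde m_k^2\prec1/d$. At late times integrate (7), using (a). This gives the first integral bound. Since $\lambda(\tau_b-\tau_1)=o(1)$, (6) then gives $r_k\lesssim\log\ell$. The other claims follow from (6), (8) and the identity
$$\tilde u_k=Z_ke^{\lambda\tau}/\nu+\lambda r_k+c\tilde m_k^2/\nu,\tag{9}$$
since $\int\lambda\max_kr_k\lesssim\log^2\ell$.

(d) If $G_k\le0.8\sqrt{2\ell}$, then $M_k\prec\eta p^{0.1}$, so $r_k\prec\delta$ by (8). The other indices number at most $d^{0.4}$ and have $\tilde m_k^2\prec\eta^2$. This bounds the average of $\tilde m_k^2$ at late times. At early times use $1/d=pn^{-1/2}$. Now average (6) and (9), and use Lemma A.1(e).

(e) The bound on $s_i$ follows from (6), and the upper bound on $|\tilde m_i|$ from (7). On the next unit interval of $s$ we have $F_i\lesssim\eta^2\ell+\tilde m_i^2$. Hence $T-\tau_a\gtrsim(\eta^2\ell+\tilde m_i^2)^{-1}$, which gives the lower bound. ∎

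### A.4 Coupling with the True Dynamics

Say that network $I$ is *$\rho$-close* on $[0,\bar\tau]$ if its indices are admissible there and, for all $k\in I$,
$$|u_k-\tilde u_k-u_k^0e^{-\nu\tau/\gamma}|\le\rho U,\qquad|w_k-\tilde w_k|\le\rho\eta .$$
For $\rho\le\sqrt\delta$, this implies that the rows are regular, that $u_k\prec U$, and that $m_k\prec\eta$.

Let $\nu_-=\nu-\delta\ell^{C_1}$ with $C_1$ large, and let $\mathsf k(\tau)=\gamma^{-1}e^{-\nu_-\tau/\gamma}$. Convolution in time satisfies $\mathsf k*U\lesssim U$.

**Lemma A.4 (Inserting one neuron).** *Let network $I$ be $\sqrt\delta$-close on $[0,\bar\tau]$, and let $j\notin I$. Suppose that in network $I\cup\{j\}$,*
$$|w_j|\le R,\qquad\operatorname{dist}(w_j,E_j)\prec\eta,\qquad u_j\prec U+Y,$$
*where $0\le Y\lesssim1$, $Y=0$ before $\tau_a$, and $\int Y\prec1$. Let $a$ and $b$ be the Euclidean and Frobenius distances between the two networks' values of $(u_k)_{k\in I}$ and $(w_k)_{k\in I}$. Then on $[0,\bar\tau]$,*
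$$a\prec\delta U+\omega\,\mathsf k*Y,\qquad b\prec\delta\eta .$$

*Proof.* By continuity we may assume $b\le\sqrt\delta\eta$ and $a\le\sqrt\delta U+\ell^{C_2}\omega\,\mathsf k*Y$, provided we improve both bounds. Consider the Hessian of the loss of the neurons in $I$, along the segment between the two states.

*The $uu$ block* is the empirical Gram matrix. It is at least $\nu-O_\prec(\delta)$.

*The $uW$ block* has entries $-\mathbf 1_{k=l}\nabla\Phi(w_k)+u_l\nabla_2\hat K(w_k,w_l)$. By (3) and Lemma A.1(b),
$$\nabla\hat J(w_k)=\zeta_k+2cm_k\beta+O_\prec(\eta^2).\tag{10}$$
Split $u$ into its value in network $I$ and a remainder of norm at most $a$. Apply Lemma A.2(b),(c) to the first part and Cauchy–Schwarz to the second. The block then has norm at most $\Gamma+Ca$, where
$$\Gamma=\big(\kappa\eta^2+C\max_k\tilde m_k^2\big)^{1/2}+O_\prec\big(\delta\eta+\omega e^{-\nu\tau/2\gamma}\big).$$
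Here we used $U/p^2\prec\delta\eta+\omega e^{-\nu\tau/2\gamma}$.

*The $WW$ block* is a positive semidefinite matrix minus the block-diagonal matrix with blocks $u_k\nabla^2\Phi(w_k)$. We have $\nabla^2\Phi=2c\beta\beta^\top+O_\prec(\eta+\sqrt dU+a)$. So this block is at least $-H$, where $H\ge0$ and $\int|H-2c\max_k\tilde u_k^+|=o(1)$.

By Lemma A.2(d), neuron $j$ adds a force $\prec\omega|u_j|$ to the $u$ equations and a force $\prec\eta(\sqrt dU+a)|u_j|$ to the $W$ equations. Therefore
$$\gamma a'\le-\nu_-a+\Gamma b+O_\prec(\omega|u_j|),\qquad b'\le\Gamma a+Hb+O_\prec\big(a^2+\eta(\sqrt dU+a)|u_j|\big).$$
Let $\bar b$ be the running maximum of $b$. The first inequality gives
$$a\le(\mathsf k*\Gamma)\bar b+O_\prec(\omega U+\omega\,\mathsf k*Y),\tag{11}$$
with a logarithmic power that does not depend on $C_2$. Substituting into the second gives
$$\bar b'\le\big(\Gamma(\mathsf k*\Gamma)+H\big)\bar b+O_\prec\Big((\eta\omega+\eta e^{-\nu\tau/2\gamma})U+\omega^2(Y+\mathsf k*Y)\Big).$$

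By Young's inequality and Lemma A.3(c), the integral of the coefficient of $\bar b$ over $[\tau',\tau]$ is at most
$$\lambda(\tau-\tau')+\Theta(\tau)-\Theta(\tau')+o(\ell).$$
The first source term, integrated against $e^{-\lambda\tau'}$, is $\prec\omega d^{-1/2}$. It therefore contributes at most $d^{o(1)}(\omega/p)d^{-1/2}e^{\lambda\tau}$ to $\bar b$. The second source term acts only after $\tau_a$, where the amplification is $d^{o(1)}$. It contributes at most $d^{o(1)}\omega^2=d^{o(1)}(\omega/p)\eta$. Since $\omega/p\le d^{-3\varepsilon/2}$, we obtain $\bar b\prec\delta d^{-1/2}e^{\lambda\tau}\prec\delta\eta$. Then (11) gives the bound on $a$, and both provisional bounds improve if $C_2$ is large. ∎

**Proposition A.5.** *With high probability, network $[h]$ is $O_\prec(\delta)$-close on $[0,\tau_a]$, and network $[h]\setminus\{i\}$ is $O_\prec(\delta)$-close on $[0,\tau_b]$. In both networks,*
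$$m_k-\tilde m_k\prec\delta d^{-1/2}e^{2cs_k^+}.\tag{12}$$
*In the second network, $X(w_i^0)\prec\delta U$.*

*Proof.* **Step 1: an independent neuron.** Let $X^j$ be the function $X$ of a network that omits $j$ and at most one other index. It is even, and it is independent of $w_j^0$. Suppose that it satisfies $|\nabla X^j|\prec U/p^2$ and $\|\nabla^2X^j\|\prec\sqrt dU$ on $\{|w|\le2\}$. This condition does not involve $w_j^0$. Gaussian concentration then gives, with conditional failure probability smaller than any power of $d$,
$$X^j(w_j^0)-\mathbb E_\pi X^j\prec\omega U,\qquad\beta\cdot\nabla X^j(w_j^0)\prec U.\tag{13}$$
The second bound uses that $\nabla X^j$ is odd. Take a union bound over the omitted indices and over a time grid of mesh $d^{-C}$. A close network satisfies the condition by Lemma A.2(b), and it moves at polynomially bounded speed. So (13) holds for each such network for as long as it is $\sqrt\delta$-close.

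**Step 2: the other neurons.** Let $I$ be either of the two index sets. Work up to the first time at which network $I$, or some network $I\setminus\{j\}$, ceases to be $\sqrt\delta$-close. We will show that network $I$ is $O_\prec(\delta)$-close up to that time. By Lemma A.4 with $Y=0$, so is every network $I\setminus\{j\}$. Continuity then extends both statements to the whole interval.

Fix $j\in I$, and let $X$ and $X^j$ belong to networks $I$ and $I\setminus\{j\}$. Write
$$X=u_j\hat K(w_j,\cdot)+X^j+X^\Delta .$$
Lemmas A.2(d) and A.4 give
$$|X^\Delta(w_j)|+|\mathbb E_\pi X^\Delta|\prec\omega a+\eta\sqrt dUb\prec\delta U,\qquad|\nabla X^\Delta(w_j)|\prec a+\sqrt dUb\prec U/p .$$
Moving from $w_j^0$ to $w_j$ changes $X^j$ by $O_\prec(\eta U/p^2)=O_\prec(\delta U)$, and changes its gradient by $O_\prec(U/p)$. Also $\hat K(w_j,w_j)=\nu+O_\prec(\eta)$ and $\mathbb E_\pi\hat K(w_j,\cdot)\prec\eta$. With (13), this yields
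$$X(w_j)=\nu u_j+\mathbb E_\pi X+O_\prec(\delta U),\qquad\beta\cdot\nabla X(w_j)\prec U/p.\tag{14}$$
Average the first identity over $j$ and compare with Lemma A.2(a). Writing a bar for the average over $I$, we get
$$\mathbb E_\pi X=\chi\bar u+O_\prec(\delta U),\qquad\chi=\mu^2|I|/2d.\tag{15}$$

**Step 3: the first layer.** Put $\hat s_j=\int_0^\tau u_j$. Closeness gives $\hat s_j=s_j+o(1)$ and $\hat s_j\prec pe^{\lambda\tau}$. By (10), (14) and Lemma A.2(b),
$$Pw_j'=u_j\big(P\zeta_j+O_\prec(\eta^2+U/p^2)\big),\qquad m_j'=u_j\big(2cm_j+O_\prec(\eta^2+U/p)\big).$$
The errors integrate to
$$\int_0^\tau U(\eta^2+U/p^2)\prec\delta d^{-1/2}e^{\lambda\tau},\qquad\int_0^\tau U(\eta^2+U/p)\prec\delta d^{-1/2}.$$
Since $s_j$ is monotone, it follows that
$$Pw_j=Pw_j^0+\hat s_jP\zeta_j+O_\prec(\delta d^{-1/2}e^{\lambda\tau}),\qquad m_j=m_j^0e^{2c\hat s_j}+O_\prec(\delta d^{-1/2}e^{2cs_j^+}).\tag{16}$$
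Expand $\hat J-J$ to first order at $w_j^0$, and use (3) for $J$. Both remainders are $\prec\eta^3=\omega n^{-1/2}$. By (16) and Lemmas A.1(e) and A.3(c),
$$\hat J(w_j)=F_j(\hat s_j)+O_\prec(\delta U).\tag{17}$$

**Step 4: the second layer.** Let $e_j=u_j-\tilde u_j-u_j^0e^{-\nu\tau/\gamma}$. Then $e_j(0)\prec\delta U(0)$ and $\hat s_j-s_j=\int_0^\tau e_j+O_\prec(d^{-1/2})$. Also $\tilde u_j'\prec\eta^2U$. Combining (14), (15), (17) and Lemma A.3(d) gives
$$\gamma e_j'=-\nu e_j-\chi\bar e+A_j\int_0^\tau e_j+O_\prec(\delta U),\qquad A_j=\kappa\eta^2+O(\tilde m_j^2).$$
Averaging, and using Lemma A.3(d) again, gives
$$\gamma\bar e'=-(\nu+\chi)\bar e+\kappa\eta^2\int_0^\tau\bar e+O_\prec(\delta U).$$

We treat $\bar e$ first and then each $e_j$. In both cases
$$|e|\le(\mathsf k*A)\,\mathcal E+O_\prec(\delta U),\qquad\text{where }\mathcal E=\int_0^\tau|e| .$$
Here $A\prec\eta^2$ and $\int_{\tau'}^\tau\mathsf k*A\le\lambda(\tau-\tau')+O(\log\ell)$. Gronwall's inequality gives $\mathcal E\prec\delta pe^{\lambda\tau}$, and hence $e\prec\delta U$. In particular $\hat s_j-s_j\prec\delta$. Now (16) gives (12) and $|w_j-\tilde w_j|\prec\delta\eta$. This proves closeness.

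Finally, $\bar u\prec\delta U$. So (15) and (13), with $j=i$, give the last claim. ∎

### A.5 Proof of Theorem 5.1

By Lemma A.3(b), every $\tau\in[\tau_a,\tau_b]$ corresponds to the time $t=(1+o(1))t_*$. For $\tau\le\tau_a$,
$$\mathcal R\ge\mathcal R_0-2\sum_ku_kJ(w_k)\ge\mathcal R_0-O_\prec(hU\eta^2)=\mathcal R_0-o(1).$$
This proves part 1.

After $\tau_a$, write $(u,w,m)$ for neuron $i$. Work within $[\tau_a,\tau_b]$, for as long as
$$|u|,|w|\le R,\qquad\operatorname{dist}(w,E_i)\le\eta\ell^4,\qquad\int_{\tau_a}^\tau|u|\le\ell^2.\tag{18}$$
Lemma A.4 applies with $I=[h]\setminus\{i\}$ and $Y=|u|\mathbf 1_{\tau\ge\tau_a}$. So the other rows stay regular, and their output weights have norm $\prec\omega$.

Let $u^*$ be the running maximum of $|u|$ since $\tau_a$. By Proposition A.5 and Lemma A.2(b),(d), the other neurons contribute $O_\prec(\delta\eta^2+\delta\eta|w-w_i^0|+\omega^2u^*)$ to $X(w)$. They contribute $O_\prec(\delta\eta)$ to $\nabla X(w)$. With Lemma A.1(b),(e), we obtain
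$$\gamma u'=-\tfrac12\partial_u\mathcal R_1+O\big(\eta^2+\ell\eta(|w-w_i^0|+u^*)\big),\qquad w'=-\tfrac12\nabla_w\mathcal R_1+O(\ell\eta|u|).\tag{19}$$

Put $Q=\nu u/(cm^2)$. At time $\tau_a$, Lemma A.3(e) and Proposition A.5 give
$$|m|\asymp\eta\ell^5,\qquad Q=1+o(1),\qquad|w-w_i^0-m\beta|\lesssim\eta\ell .$$
Fix a small $\rho_0>0$. Suppose that $|m|\le\rho_0$, that $Q\in[\frac12,\frac32]$, and that $|w-w_i^0|\le2|m|$. Then (3) and (19) give, for large $d$,
$$m'=2cum\,(1+O(\rho_0)),\qquad|Pw'|\le O(\rho_0)|m'|,\qquad\gamma Q'=\nu(1-Q)+O(\rho_0).$$
So $|m|$ increases, the conditions on $Q$ and $w$ persist, and $|m|'\gtrsim|m|^3$. Thus $|m|$ reaches $\rho_0$ at a time $\tau_c=\tau_a+O(\eta^{-2}\ell^{-10})$, and $\int_{\tau_a}^{\tau_c}u\lesssim\ell$.

To check (18), write $-\frac12\nabla_w\mathcal R_1=a_1\beta+a_2w$. The component $w_\perp$ orthogonal to $E_i$ satisfies
$$w_\perp'=a_2w_\perp+O(\ell\eta|u|).\tag{20}$$
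Since $\int|a_2|\lesssim\int um^2\lesssim1$, we get $|w_\perp|\lesssim\eta\ell^2$. So (18) holds through $\tau_c$.

At time $\tau_c$,
$$\mathcal R_1=\mathcal R_0-\frac{c^2\rho_0^4}\nu\big(2Q-Q^2+O(\rho_0)\big)\le\mathcal R_0-\frac{c^2\rho_0^4}{2\nu}.\tag{21}$$
The other neurons change the test error by $o(1)$, by Lemma A.2(a). So does the estimation of the intercept, by Lemma A.1(b). This proves parts 2 and 3. ∎

### A.6 Proofs of Theorem 5.4 and Lemma 5.3

*Proof of Theorem 5.4.* The covariance matrix of $(\sigma_\beta,\nabla\sigma_\beta)$ is bounded below, uniformly in $d$. Indeed, directions orthogonal to $\beta$ decouple and have variance $\mathbb E\sigma'(z)^2$. Also $1$, $\sigma(z)$ and $z\sigma'(z)$ are linearly independent, because $\sigma$ is bounded, smooth and nonconstant. So $(1,\pm\beta)$ are nondegenerate minima of $\mathcal R_1$.

By (21), the state of neuron $i$ at $\tau_c$ lies in a fixed compact set of initial conditions covered by Assumption 5.2. Fix a small $\rho_1>0$. By compactness and stability, there are constants $\tau_0$ and $R$ with the following property. All solutions of (1) from this set stay in the ball of radius $R/2$, and are within $\rho_1$ of $(1,\pm\beta)$ at time $\tau_0$. By (19), (20) and Gronwall's inequality, (18) then holds until $\tau_e=\tau_c+\tau_0<\tau_b$. At that time neuron $i$ is within $2\rho_1$ of, say, $(1,\beta)$.

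Let $u_-=(u_k)_{k\ne i}$, and let
$$\mathcal V^2=\gamma|u_-|^2+\gamma(u_i-1)^2+|w_i-\beta|^2 .$$
After $\tau_e$, work for as long as $\mathcal V\lesssim\rho_1$, the other rows stay within $\eta$ of their positions at $\tau_e$, and $\operatorname{dist}(w_i,E_i)\le\omega\ell^{C_3}$. Here $C_3$ is a large constant. Define
$$g=\sum_{k\ne i}u_k\sigma_{w_k}+(u_i-1)\sigma_\beta+(w_i-\beta)\cdot\nabla\sigma_\beta .$$
The covariance bound above, Lemma A.1(b), and Lemma A.2(a),(d) at $w=\beta$ give $\|g\|_n\asymp\mathcal V$.

Let $\dot f$ be the derivative of $f$ in the direction $(u_-,u_i-1,w_i-\beta)$. By Lemma A.1(b), both $\dot f$ and $f-f^*$ differ from $g$ by $O(\mathcal V(\mathcal V+\sqrt{\ell\eta}))$ in $\|\cdot\|_n$. For small $\rho_1$, it follows that
$$\tfrac12(\mathcal V^2)'=-\langle f-f^*,\dot f\rangle_n\le-c_1\mathcal V^2 .$$

It remains to check the two other conditions. The force that the teacher and neuron $i$ exert on $u_-$ has entries $\hat K(w_k,\beta)-u_i\hat K(w_k,w_i)$. We bound it as in the proof of Lemma A.2(d). Splitting $w_i$ along $E_i$ and its complement gives
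$$\Big(\sum_{k\ne i}(w_k\cdot w_i)^4\Big)^{1/2}\le O_\prec(\omega)+C\operatorname{dist}(w_i,E_i)^2 .$$
So this force is $\prec\omega$, with a logarithmic power that does not depend on $C_3$. By Lemma A.2(a), $|u_-|\prec\omega$ throughout. Since also $|u_-|\lesssim\mathcal V$ decays exponentially, $\int_{\tau_e}^\infty|u_-|\prec\omega$.

For $k\ne i$, Lemma A.2(b),(d) gives $|\nabla\Phi(w_k)|\prec\omega$. So these rows move by a total of
$$O_\prec(\omega^2)=o(\eta)\quad\text{in Frobenius norm.}\tag{22}$$
Finally, (20) now holds with error $O(\ell\eta+|u_-|)$, and $a_2=-\mathbb E\sigma'(z)^2+O(\rho_1)$ is negative. So $\operatorname{dist}(w_i,E_i)\prec\omega$, again with a power independent of $C_3$. All the conditions therefore persist for all time. Hence $\mathcal V\to0$ and every row converges. ∎

*Proof of Lemma 5.3.* Here $\mu=-e^{-1/2}$ and $c=1/(2e)$. Put $H(s)=\cosh s-1$, $r=|w|$ and $\hat u=ue^{(1-r^2)/2}$. A direct computation gives
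$$\mathcal G:=e(\mathcal R_0-\mathcal R_1)=2\hat uH(m)-\hat u^2H(r^2)\le H(r)^2/H(r^2).$$
Along the flow, $\mathcal G$ is nondecreasing and bounded below by a positive constant. This forces $r\lesssim1$, $u\asymp r^{-2}$ and $|m|\asymp r$. Since $\int|\nabla\mathcal G|^2<\infty$ and $u\lesssim1+\sqrt\tau$, there is a sequence of times tending to infinity along which $|\nabla\mathcal G|=o(r^2)$.

The tangential part of $\nabla_w\mathcal G$ has norm $2\hat u|H'(m)|\sqrt{1-m^2/r^2}$. The other derivatives are
$$\partial_{\hat u}\mathcal G=2\big(H(m)-\hat uH(r^2)\big),\qquad w\cdot\nabla_w\mathcal G=2\hat u\big(mH'(m)-\hat ur^2H'(r^2)\big)-r^2\hat u\,\partial_{\hat u}\mathcal G .$$

Suppose that $r\to0$ along the sequence. These formulas give $1-m^2/r^2=o(r^6)$ and $\hat ur^2=1+O(r^2)$. Hence $\mathcal G=\frac12+r^2/12+O(r^4)$. Then $\mathcal G$ tends to $\frac12$ from above, which contradicts its monotonicity.

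So a subsequence converges to a critical point with $r>0$. At that point $|m|=r$, $\hat u=H(r)/H(r^2)$ and $\varphi(r)=\varphi(r^2)$, where $\varphi(s)=sH'(s)/H(s)=s\coth(s/2)$. Since $\varphi$ is strictly increasing, $r=1$ and $u=1$. This point is a nondegenerate minimum of $\mathcal R_1$, so the whole trajectory converges to it. ∎

### A.7 Proof of Theorem 5.5

**The conjugate kernel.** The nonzero eigenvalues of $\bar K_t$ are those of $(\hat K(w_k,w_l))_{k,l}$. At $t=0$, this matrix is $N+o(1)$ in operator norm by Lemma A.2(a). At $t=\infty$ the same holds for the block with $k,l\ne i$. The off-diagonal part of row $i$ has norm $\prec\omega$ by Lemma A.2(d), and $\hat K(\beta,\beta)\to\nu$. So the matrix is again $N+o(1)$, and Weyl's inequality applies.

**The final weights.** By Lemma A.4 and (22), the final rows with $k\ne i$ differ by $O_\prec(\delta\eta)$ in Frobenius norm from those of network $[h]\setminus\{i\}$ at time $\tau_e$.

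In that network, consider the matrix with rows $P\nabla\Phi(w_k)$. The matrix with rows $\zeta_k$ has operator norm at most $\ell\eta$, by Lemma A.1(b). So (10) and Lemma A.2(c) bound the operator norm by $O_\prec(\omega+\sqrt dU/p)$. Hence $WP$ moves in operator norm by at most
$$O_\prec\Big(\int U(\omega+\sqrt dU/p)\Big)=O_\prec(\omega/p)=o(1).$$
Let $B$ be $W^0P$ with row $i$ set to zero, and let $m=W_\infty\beta$. We have shown that
$$\|W_\infty-B-m\beta^\top\|\to0 .$$
Interlacing now gives the claims about the spectral distribution and $\lambda_2$.

Let $\theta=\theta(\tau_e)$. By Lemmas A.1(f) and A.3(b), $\theta=(1+o(1))\theta_0$, where
$$\theta_0=\frac{\log(1/p)}{\sqrt{2\ell}},\qquad2\theta_0^2=\frac{\log^2(d^2/n)}{4\log d}.$$
Define $m^\circ_k=m_k^0e^{\theta G_k}$ for $k\ne i$, and $m_i^\circ=m_i=\pm1$. The omitted term $m_i^0e^{\theta G_i}$ is $\prec\eta$. By (6), (12) and Lemma A.3(c),(d),
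$$|m-m^\circ|\prec\delta\Big(1+h^{-1}\sum_ke^{2\theta G_k}\Big)^{1/2}+d^{0.2}\eta.\tag{23}$$

**The case $\alpha=\infty$.** In each sum in (4), the terms with $G_k\ge0$ increase with $\theta$, and the other terms total $O(1)$. Apply (4) at $(1\pm\rho)\theta_0$ and let $\rho\to0$. Both sums then equal $e^{(2+o(1))\theta_0^2}$ at our random $\theta$. We have $\theta_0^2\lesssim\log(1/p)$, and $\delta$ is at most a positive power of $p$. So (23) is $o(|m^\circ|)$. Therefore $\log|m|^2=(2+o(1))\theta_0^2\to\infty$, while $\|B\|\lesssim1$. This proves part 3.

**The case $\alpha<\infty$.** Put $\Lambda=e^{\alpha^2/4}$. By (4) and (23), at a cost of $o(1)$ we may replace $W_\infty$ by $B+m^\circ\beta^\top$, and $\theta$ by its limit. Let $B_j$ be $W^0P$ with row $j$ deleted, and let $m'$ be $m^\circ$ with entry $i$ deleted. Now let $z$ be a complex variable. The Schur complement formula gives
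$$D_d(z):=\frac1{\beta^\top(z-S_\infty)^{-1}\beta}=z-1-z\,m'^\top(z-B_iB_i^\top)^{-1}m' .$$

We use standard facts about Gaussian matrices [21]. By concentration they hold simultaneously for all $B_j$. The nonzero spectrum of $B_jB_j^\top$ follows the Marchenko–Pastur law, and its extreme points tend to $\lambda_\pm=(1\pm\sqrt\gamma)^2$. For nonreal $z$, the diagonal entries of $z(z-B_jB_j^\top)^{-1}$ tend uniformly to $1/(1-q)$. Here $q=q(z)=\lim d^{-1}\operatorname{tr}(z-S_0)^{-1}$, which satisfies
$$z=\frac1q+\frac\gamma{1-q}.$$

Recall that $m^0$ is independent of $(G,W^0P)$, and that $e^{\theta G_k}\le d^{o(1)}$. Apply the Hanson–Wright inequality with a union bound over the value of $i$, and then (4). This yields
$$D_d(z)\to D(z)=z-1-\frac{\gamma\Lambda}{1-q}=\frac{1-q}q-\frac{\gamma(\Lambda-1)}{1-q}.$$
The functions $D_d$ are analytic and locally bounded away from $[\lambda_-,\lambda_+]$, so the convergence is locally uniform there. Apart from the trivial zero eigenvalues when $h<d$, the eigenvalues of $S_\infty$ away from this interval are the zeros of $D_d$. The zeros of $D$ are given by
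$$(1-q)^2=\gamma(\Lambda-1)q.\tag{24}$$

For $z>\lambda_+$, the value $q$ ranges over $(0,1/(1+\sqrt\gamma))$. Equation (24) has a root in this range exactly when $\Lambda-1>1/(1+\sqrt\gamma)$, that is, when $\alpha>\alpha_c$. The root is then unique and simple. If $z_*$ is the corresponding point, then $\lambda_1(S_\infty)\to z_*$, and the squared overlap tends to the residue $1/D'(z_*)>0$. This proves part 2.

Now let $\alpha\le\alpha_c$. We have just seen that $D$ has no zero above $\lambda_+$. It has none in $[0,\lambda_-)$ either. If $\gamma>1$, then $q<0$ there. If $\gamma<1$, then $D(0)=-1$ and $q>1/(1-\sqrt\gamma)$ on $(0,\lambda_-)$, so (24) would require $\Lambda-1>1/(1-\sqrt\gamma)$. Thus there are no outliers. Since the bulk is an interval, the ordered eigenvalues of $S_\infty$ and $S_0$ agree up to $o(1)$.

Finally, the spectral measure of $S_\infty$ at $\beta$ converges weakly to the law with Cauchy transform $1/D$. This law has no atoms. Inside the bulk $q$ is nonreal, so $D\ne0$, and at an edge $D$ vanishes at most like a square root. The largest atom of the spectral measure therefore tends to zero. This proves part 1. ∎
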